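# The minimum budget of a socially efficient mechanism is PSPACE-complete on product domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker who must choose a welfare-maximizing option would like to pay no more than truthfulness and voluntary participation require. Kinoshita, Osogami, and Miyaguchi compute these least payments in time polynomial in the number of types, and find that they often undercut every Vickrey-Clarke-Groves (VCG) mechanism. We prove that this improvement is intractable when a type is a vector whose coordinates range over short lists, even where VCG runs in polynomial time. In a path auction with one supplier and at most two possible costs per edge, determining the minimum budget is PSPACE-complete. It is PSPACE-hard even to tell whether the minimum equals the best VCG budget or is an arbitrarily small fraction of it. This holds for polynomially bounded integer costs under lexicographic tie-breaking and, with an arbitrarily small loss in the gap, for rational costs without ties. We also show that it is PSPACE-complete to decide whether such a supplier can trade efficiently, without subsidy, with a buyer of two possible values, in environments without ties. Finally, the least payments are PSPACE-hard to compute in auctions with known unit-demand bidders and one additive bidder who has at most three possible values per item.

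## 1 Introduction

We consider a broker who makes a decision for strategic agents and requires social efficiency (SE), dominant-strategy incentive compatibility (DSIC), and individual rationality (IR). On convex type domains, the cheapest way to meet these requirements is a VCG mechanism [11, 15]. Kinoshita, Osogami, and Miyaguchi [13] showed that the broker can do better on finite domains. Their mechanism obtains each payment from a shortest path in a graph whose vertices are the agent's types, and it minimizes the budget at every profile for any given efficient option rule.

Their running time is polynomial in the number of types. In procurement and trading, however, a type is usually a vector, and a supplier who operates $m$ links, each either cheap or expensive, has up to $2^m$ types. The best VCG payment to this supplier still takes only two welfare maximizations. Since the constraints are highly structured, one may hope to compute the minimum budget without listing the types, or at least to recover part of the saving over VCG.

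Our main result rules out both hopes unless $\mathrm{P}=\mathrm{PSPACE}$. For one supplier with at most two possible costs per link, it is PSPACE-hard to distinguish instances where nothing can be saved from instances where almost the whole VCG budget can be saved (Theorem 2). The reason is that a high price propagates through ties. If some type has the same cost for routes $X$ and $Y$ and is assigned $Y$, then the broker must pay at least as much for $Y$ as for $X$. We build a network in which this propagation follows the recolorings of a graph, possibly for exponentially many steps.

Section 3 defines the model, and Section 4 expresses the minimum budget as a saving over VCG. Section 5 proves the lower bound and a matching polynomial-space upper bound. Section 6 shows that deciding whether the Myerson-Satterthwaite impossibility holds in a given bilateral trade over a network, without ties, is PSPACE-complete. Section 7 proves hardness for auctions with additive and unit-demand bidders by a different construction.

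## 2 Related work

**Minimizing the budget under social efficiency.** The description of truthful payments by path lengths goes back to Rochet [22], and Kos and Messner [14] study the extremal payments. The closest works to ours are [13] and Prasad, Balcan, and Sandholm [21]. The latter characterize the optimal efficient mechanism on general type spaces by shortest paths, and leave the computation of the edge weights to future work. In our instances every edge weight of the graph on types is easy to compute, yet the distances are hard to approximate. We know of no earlier hardness result for these mechanisms. For bilateral trade, the impossibility of Myerson and Satterthwaite [18] can fail on discrete domains [17], which makes its validity a decision problem.

**Complexity of mechanisms and payments.** Designing an optimal deterministic mechanism is NP-hard [6], and maximizing expected revenue is #P-hard for one additive buyer with two possible values per item [7]. Those problems optimize the option rule against a prior, whereas ours has an easy option rule and no prior. Dobzinski and Ron [9] give option rules for which every truthful payment rule needs exponentially more communication than the option itself. Here VCG payments are easy, and only cheaper payments are hard. Lavi and Swamy [16] use path lengths to design scheduling mechanisms on two-value domains. Path auctions were introduced in [19], and their overpayment is studied in [1, 10] with one edge per agent.

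**Reconfiguration.** Our first reduction starts from the recoloring problem of Bonsma and Cereceda [3]. It is related in spirit to the PSPACE-hardness of rerouting shortest paths [2] and of following a local search [20]. The puzzle in Section 7 is a variant of Hearn's Subway Shuffle, which was proved PSPACE-complete in [8] and, in an oriented form with one empty vertex, in [5]. We give a direct proof for our variant.

## 3 Model

We use the model and terminology of [13].

**Definition 1 (Environment and mechanism).** An *environment* has a finite set of agents $\mathcal N$, a finite set of options $\mathcal X$, and a finite domain $\mathcal V_i\subseteq\mathbb R^{\mathcal X}$ of types for each agent. For a profile $v\in\mathcal V=\prod_i\mathcal V_i$, write
$$S(X;v)=\sum_i v_i(X),\qquad W(v)=\max_X S(X;v).$$
The environment is *proper* if this maximizer is unique for every $v$. A *mechanism* $\mathcal M=(\phi,\tau)$ selects the option $\phi(v)$ and pays $\tau_i(v)$ to agent $i$. Its *budget* is $B(v;\mathcal M)=\sum_i\tau_i(v)$, and the *utilities* are $u_i(v)=v_i(\phi(v))+\tau_i(v)$.

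**Definition 2 (Justified mechanism).** A mechanism is *justified* if the following hold for all $v$, $i$, and $v_i'\in\mathcal V_i$:

- SE: $S(\phi(v);v)=W(v)$.
- DSIC: $u_i(v)\ge v_i(\phi(v_i',v_{-i}))+\tau_i(v_i',v_{-i})$.
- IR: $u_i(v)\ge0$.

It has *weak budget balance* (WBB) if its budget is at most zero at every profile, and *strong budget balance* (SBB) if its budget is always zero.

The object of our study is the mechanism $\mathcal M^*$ of the following theorem. A proper environment has only one SE option rule, so there $\mathcal M^*$ is optimal among all justified mechanisms.

**Theorem 1 (Theorems 3 and 4 in [13]).** *For every SE option rule $\phi$, there is a justified mechanism $\mathcal M^*=(\phi,\tau^*)$ such that $\tau_i^*(v)\le\tau_i(v)$ for all $i$, all $v$, and all justified mechanisms $(\phi,\tau)$.*

We consider three classes of environments. In each, the input lists the possible values of every parameter, as non-negative rationals in binary. The type domain of an agent is the Cartesian product of the lists of its parameters.

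**Definition 3 (Product environments).**

1. In a *path auction*, the options are the $s$–$t$ paths of a directed acyclic network. Each edge $e$ has an owner and a cost parameter $c_e$. An agent values a path at minus the total cost of its own edges on that path. We write $c(X)=\sum_{e\in X}c_e$.
2. In a *bilateral trade*, a seller owns all edges of such a network, and a buyer has a single parameter $\nu$, its value for any path. An additional option $\varnothing$ has value zero to both.
3. In an *item auction*, an option gives each item to at most one bidder. A bidder has one value parameter per item. An *additive* bidder values a bundle at the sum of its item values, and a *unit-demand* bidder at their maximum.

All three classes have polynomial-time SE option rules, by shortest paths or bipartite matching. For networks, we number the edges $1,2,\dots$ and put
$$w(X)=\sum_{e\in X}2^{-e}\in(0,1).$$
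The *lexicographic rule* selects the cheapest path with the least $w$. Thus it prefers $Y$ to an equally cheap $X$ exactly when the lowest-numbered edge of their symmetric difference lies in $X$.

If all costs are integers, the *perturbed* network is obtained by adding $2^{-e}$ to every possible cost of edge $e$. Distinct paths then have costs with distinct fractional parts. Hence the perturbed path auction is proper, and its SE rule selects the same paths as the original lexicographic rule.

## 4 Saving over the VCG mechanism

Our baseline is the cheapest justified VCG mechanism, called VCG-budget in [13].

**Definition 4 (VCG-budget).** For an SE rule $\phi$, the mechanism $\mathcal M^b=(\phi,\tau^b)$ is the one with utilities
$$u_i^b(v)=W(v)-\min_{v_i'\in\mathcal V_i}W(v_i',v_{-i}).$$

In a product environment, every agent has a *worst type*, which has the least value for every option: all its costs are highest, or all its values are lowest. This type attains the minimum above, so $\mathcal M^b$ runs in polynomial time.

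For the rest of this section, fix an SE rule $\phi$, an agent $i$, and the types $v_{-i}$, which we omit from the notation. Let $x,y$ denote types of $i$, and let $x_0$ be its worst type. Define the *saving* of a mechanism $(\phi,\tau)$ and the *regret* of an option $X$ by
$$\sigma(y)=\tau_i^b(y)-\tau_i(y),\qquad r(X;y)=W(y)-S(X;y)\ge0 .$$
Let $\sigma^*$ be the saving of $\mathcal M^*$, which is non-negative by Theorem 1. The next lemma restates the constraints of [13] in essentially the form used in [21].

**Lemma 1.** *The IR and DSIC constraints of agent $i$ at $v_{-i}$ are equivalent to*
$$\sigma(y)\le u_i^b(y),\qquad \sigma(y)\le\sigma(x)+r(\phi(x);y),\qquad\forall x,y\in\mathcal V_i. \tag{1}$$

We bound savings from above with a chain of types, and from below with a cut in the set of options.

**Lemma 2.**

1. *(Chain.) For every justified $(\phi,\tau)$ and every sequence $x_0,x_1,\dots,x_L$ starting at the worst type,*
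$$\sigma(x_L)\le\sum_{j=1}^L r(\phi(x_{j-1});x_j).$$
2. *(Cut.) Let $\gamma\ge0$ and $\mathcal K\subseteq\mathcal X$ with $\phi(x_0)\notin\mathcal K$. Suppose that $r(\phi(x);y)\ge\gamma$ whenever $\phi(x)\notin\mathcal K$ and $\phi(y)\in\mathcal K$. Then $\sigma^*(y)\ge\gamma$ whenever $\phi(y)\in\mathcal K$.*

Both lemmas are proved in Appendix A.

## 5 Lower bound for path auctions

We reduce from the following problem, which is PSPACE-complete [3]. The input is a graph $H$ on $\{1,\dots,n\}$ with two proper 4-colorings $\alpha$ and $\beta$. The question is whether they are *connected*, that is, joined by a sequence of proper 4-colorings in which consecutive members differ at one vertex.

Put $\ell=2n$, and let $M>\ell+1$ be an integer. A single agent owns the network in Table 1. The indices range over tracks $d,d'\in\{0,1\}$, vertices $j,j'$ of $H$, and colors $k\in\{1,\dots,4\}$. We identify $z^d_0=\kappa_{2n,d}$ and $z_n^d=t$.

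**Table 1: The network built from $(H,\alpha,\beta)$.**

| Part | Edges | Possible costs |
|---|---|---|
| Start | $s\to p$ | $\{0,M\}$ |
| | $p\to t$ | $\{\ell\}$ |
| End | $s\to q$ | $\{\ell\}$ |
| | $q\to t$ | $\{0,3M\}$ |
| Counter | $s\to\kappa_{1,d}$, and $\kappa_{h-1,d'}\to\kappa_{h,d}$ for $2\le h\le 2n$ | $\{0,3M\}$ |
| Tracks | $z^d_{j-1}\to a^d_{jk}$ and $b^d_{jk}\to z^d_j$ | $\{1\}$ |
| | $a^d_{jk}\to b^d_{jk}$ | $\{0,3M\}$ |
| Shortcuts | $b^d_{jk}\to a^{d'}_{j'k}$ for $j<j'$ adjacent in $H$ | $\{0\}$ |
| | $p\to a^d_{jk}$ for $k\ne\alpha(j)$ | $\{0\}$ |
| | $b^d_{jk}\to q$ for $k\ne\beta(j)$ | $\{0\}$ |
| | $p\to q$ | $\{0\}$ |

The network is acyclic. We number $p\to t$ first. The counter edges follow in order of $h$, with those entering $\kappa_{h,0}$ before those entering $\kappa_{h,1}$. All other edges come last.

The $16n$ edges with two possible costs are called *switches*. A switch is *open* if its cost is zero and *closed* otherwise, and a path is *open* if all its switches are. Each shortcut leads from the head of one switch to the tail of another, and we say that these two switches *conflict*.

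A path is *regular* if it uses no shortcut. The regular paths are $O=(s,p,t)$, $Q=(s,q,t)$, and the paths $P(\theta,\chi)$ for $0\le\theta<4^n$ and $\chi:\{1,\dots,n\}\to\{1,\dots,4\}$. The path $P(\theta,\chi)$ crosses the counter according to the $2n$ binary digits of $\theta$, most significant first. It then follows track $d=\theta\bmod 2$ through the switches $a^d_{j\chi(j)}\to b^d_{j\chi(j)}$.

Two types play a special role.

- The worst type $c^0$ closes every switch. It selects $O$ at cost $M+\ell$, because every other path contains a switch of cost $3M$.
- The target type $c^\circ$ opens only $q\to t$. It selects $Q$, the only open path.

### 5.1 Correctness

The first lemma shows how welfare maximization detects conflicts.

**Lemma 3.** *The following hold for every type.*

1. *An open regular path costs $\ell$, an open irregular path costs less than $\ell$, and a path that is not open costs at least $M$.*
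2. *If no two open switches conflict, then every open path is regular.*
3. *If a switch of an open path $X$ conflicts with a switch of an open path $X'$, possibly with $X=X'$, then there is an open irregular path.*

*Proof.* In the first claim only irregular paths need an argument. Such a path uses neither $p\to t$ nor $s\to q$, which lie only on $O$ and $Q$. For each $j$, it uses at most one unit edge into a node $a^d_{jk}$ and at most one out of a node $b^d_{jk}$. A shortcut into an $a$-node or out of a $b$-node takes the place of one of these $2n$ edges. The only path through the remaining shortcut is $(s,p,q,t)$, which has no unit edge.

The tail of each shortcut has only one incoming edge, and its head has only one outgoing edge. These are the two conflicting switches, so a path through the shortcut contains both. This proves the second claim.

For the third claim, assume by symmetry that the shortcut leaves $X$. Follow $X$ to the shortcut, cross it, and continue along $X'$. This walk is a path because the network is acyclic, and all its switches are open. ∎

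A recoloring sequence gives a chain of ties from $O$ to $Q$. The counter makes the lexicographic rule resolve each tie in the forward direction.

**Lemma 4.** *If $\alpha$ and $\beta$ are connected, there are types $c^0,c^1,\dots,c^L=c^\circ$ whose selected paths $O=X_0,X_1,\dots,X_L=Q$ satisfy $c^j(X_{j-1})=c^j(X_j)$ for all $j\ge1$.*

*Proof.* Take a shortest recoloring sequence $\alpha=\chi_0,\dots,\chi_T=\beta$, so that $T<4^n$. Consider the paths
$$O,\ P(0,\chi_0),\ P(1,\chi_1),\ \dots,\ P(T,\chi_T),\ Q .$$
For consecutive paths $X,Y$, take the type that opens exactly the switches on $X\cup Y$. We claim that $X$ and $Y$ are its only open paths and that $Y$ is preferred.

No two open switches conflict. For the first and last pairs, this holds because $\chi_0=\alpha$ and $\chi_T=\beta$ are proper and the shortcuts at $p$ and $q$ avoid their respective colors. For a middle pair, $\chi_\theta$ and $\chi_{\theta+1}$ agree on at least one end of every edge of $H$. A conflict would therefore give a monochromatic edge in one of them. By Lemma 3, all open paths are regular.

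For the first and last pairs, the only open regular paths are evidently $X$ and $Y$. The lowest-numbered edge of their symmetric difference is $p\to t$ for the first pair and a counter edge for the last. In both cases it lies in $X$.

For a middle pair, let $h$ be the first digit in which $\theta$ and $\theta+1$ differ. They differ in all later digits as well. So the two counter routes share a prefix, never meet again, and enter different tracks. Each track has one open switch for each $j$, so again only $X$ and $Y$ are open. The lowest-numbered edge of their symmetric difference enters $\kappa_{h,0}$ and lies in $X$.

Thus each of these types selects $Y$ and has cost $\ell$ for both $X$ and $Y$. It remains to put $c^0$ in front and $c^\circ$ at the end. ∎

If there is no recoloring sequence, a large cost gap separates $Q$ from $O$.

**Lemma 5.** *If $\alpha$ and $\beta$ are not connected, there is a set $\mathcal K$ of regular paths, with $Q\in\mathcal K$ and $O\notin\mathcal K$, that has the following property. Whenever a type selects a path in $\mathcal K$, this path costs $\ell$ and every path outside $\mathcal K$ costs at least $M$.*

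*Proof.* Let $\mathcal K$ consist of $Q$ and all $P(\theta,\chi)$ for which $\chi$ is proper and connected to $\beta$. Suppose that $c$ selects $Y\in\mathcal K$. Then $c(Y)\le c(O)<3M$ and $Y$ avoids $s\to p$, so $Y$ is open and costs $\ell$. By Lemma 3, no irregular path is open, and no two switches on open paths conflict. It suffices to show that every open path $X$ belongs to $\mathcal K$.

Suppose that $X=O$. The shortcut $p\to q$ excludes $Y=Q$. The other shortcuts from $p$ then force $Y=P(\theta,\alpha)$ for some $\theta$, which contradicts $Y\in\mathcal K$.

Suppose that $X=P(\theta',\chi')$. Then $\chi'$ is proper, since $X$ has no conflict with itself. If $Y=Q$, the shortcuts into $q$ force $\chi'=\beta$. If $Y=P(\theta,\chi)$, the absence of conflicts gives
$$\{\chi(j),\chi'(j)\}\cap\{\chi(j'),\chi'(j')\}=\emptyset\quad\text{for all adjacent } j,j'.$$
Changing $\chi$ into $\chi'$ one vertex at a time therefore keeps the coloring proper. In both cases $X\in\mathcal K$.

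The only remaining possibility is $X=Q\in\mathcal K$. ∎

### 5.2 Inapproximability

The chain and the cut give a gap of almost the entire VCG budget.

**Theorem 2.** *Fix $\delta\in(0,1/2)$. Given a path auction with one agent and at most two possible costs per edge, together with a type $c^\circ$, it is PSPACE-hard to distinguish*
$$B(c^\circ;\mathcal M^*)=B(c^\circ;\mathcal M^b)>0\qquad\text{from}\qquad 0<B(c^\circ;\mathcal M^*)\le\delta\,B(c^\circ;\mathcal M^b)$$
*under the lexicographic rule, even if the costs are integers bounded by a polynomial in the size of the network. The same holds for proper path auctions with rational costs, with the equality replaced by $B(c^\circ;\mathcal M^*)\ge(1-\delta)B(c^\circ;\mathcal M^b)$.*

*Proof.* We treat the network of Table 1 and its perturbed version together. Write $B^*$ and $B^b$ for the two budgets at $c^\circ$. By IR, $B^*\ge\ell>0$.

With one agent, VCG-budget always pays the cost of the cheapest path of the worst type. So $B^b=M+\ell$ in the original network, and $B^b=M+\ell+w(O)$ in the perturbed one.

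Suppose that $\alpha$ and $\beta$ are connected. In the original network, every regret along the chain of Lemma 4 is zero. In the perturbed network, the regrets are $w(X_{j-1})-w(X_j)$, and they sum to $w(O)-w(Q)$. By Lemma 2(1), both networks satisfy
$$B^*\ge M+\ell. \tag{2}$$

Suppose that they are not connected. The perturbation adds less than $1$ to each path, so Lemma 5 gives a cut with $\gamma=M-\ell-1$ in both networks. By Lemma 2(2),
$$B^*\le(M+\ell+1)-(M-\ell-1)=2\ell+2. \tag{3}$$

Taking $M=\lceil(2\ell+2)/\delta\rceil$ proves both statements. ∎

The theorem limits every polynomial-time alternative to $\mathcal M^*$. By a *polynomial-time justified mechanism* we mean a polynomial-time algorithm that takes an environment and a profile, outputs an option and payments, and defines a justified mechanism for each environment.

**Corollary 1.** *Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time justified mechanism $\mathcal M$ gives either of the following guarantees at all profiles of all proper path auctions with one agent and at most two costs per edge:*

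1. *$B(c;\mathcal M)$ is within a factor of $B(c;\mathcal M^*)$ that is polynomial in the input size.*
2. *$B(c;\mathcal M^b)-B(c;\mathcal M)\ge\varepsilon\,\bigl(B(c;\mathcal M^b)-B(c;\mathcal M^*)\bigr)$ for a fixed $\varepsilon>0$.*

*Proof.* Use the perturbed network with $M=2^n(2\ell+2)$, whose description has size polynomial in $n$. If $\alpha$ and $\beta$ are connected, then $B(c^\circ;\mathcal M)\ge M+\ell$ by (2). Otherwise, (3) and either guarantee give $B(c^\circ;\mathcal M)<M+\ell$ for all large $n$. One run of $\mathcal M$ would thus decide the recoloring problem. ∎

### 5.3 Computational complexity

The lower bound is matched by the following upper bound, proved in Appendix A.

**Theorem 3.** *For the environments of Definition 3 and any polynomial-time SE option rule, the payments of $\mathcal M^*$ can be computed in polynomial space. In particular, deciding whether $B(c;\mathcal M^*)$ is at most a given number is PSPACE-complete for path auctions under the lexicographic rule.*

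Theorem 5 in [13] bounds the running time by a polynomial in the number of types. A variant of our network shows that some positive power of that number is needed under the exponential time hypothesis (ETH).

**Corollary 2.** *Under ETH, no algorithm distinguishes the cases of Theorem 2 in time $|\mathcal V|^{o(1)}$ times a polynomial in the input size.*

*Proof.* ETH excludes a $2^{o(n)}$-time algorithm for 3-colorability of $n$-vertex graphs [12]. By adding a universal vertex, the same holds for 4-colorability. Given $H$, build the network without the shortcuts $p\to a^d_{jk}$ and $b^d_{jk}\to q$. Lemma 3 is unaffected.

If $H$ has a proper 4-coloring $\chi$, the proof of Lemma 4 applies to the sequence $O,P(0,\chi),Q$, and (2) follows. Otherwise, every $P(\theta,\chi)$ conflicts with itself, and $O$ conflicts with $Q$. So $Q$ is the only open path whenever it is selected. The conclusion of Lemma 5 then holds with $\mathcal K=\{Q\}$, and (3) follows. Finally, $|\mathcal V|\le2^{16n}$. ∎

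## 6 Budget balance in bilateral trade

Theorem 2 concerns a single profile. The global question of whether efficient trade ever needs a subsidy is equally hard.

**Theorem 4.** *Consider proper bilateral trades with at most two possible costs per edge and two possible values for the buyer. It is PSPACE-hard to distinguish the following cases.*

1. *Some justified mechanism has SBB.*
2. *At some profile, every justified mechanism needs a budget of more than one tenth of the buyer's higher value.*

*Deciding whether such a trade has a justified mechanism with WBB is PSPACE-complete.*

*Proof.* Membership in PSPACE follows from Theorems 1 and 3, by testing $B(v;\mathcal M^*)\le0$ at every profile.

For hardness, take the network of Table 1 with $M=2\ell+6$, and modify it as follows.

- Add $3M$ to all possible costs of the edges leaving $s$.
- Give $s\to q$, which now costs $3M+\ell$, a second, *discounted* cost $2M+\ell$.
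- Add an edge $s\to t$, numbered last, with possible costs $0$ (*cheap*) and $5M$ (*expensive*). Let $R$ be this one-edge path.
- Perturb the network.

The buyer's value is $\nu\in\{3M/2,\,5M\}$. Both values are integers, while path costs have distinct non-zero fractional parts. Hence the environment is proper.

Every path other than $R$ costs more than $2M$, and $c(O)<4M+\ell+1<5M$. If $R$ is cheap, both buyer types therefore trade along $R$. If $R$ is expensive, only the high type trades, along a path other than $R$.

*Suppose that $\alpha$ and $\beta$ are connected.* Fix $\nu=5M$. VCG-budget then pays the seller $4M+\ell+w(O)$ at every type. With $R$ expensive and no discount, the chain of Lemma 4 leads from the worst type to $Q$ with total regret $w(O)-w(Q)$. Append a type $c^\dagger$ for which $R$ is cheap, $s\to q$ is discounted, and $q\to t$ is open. This step has regret
$$c^\dagger(Q)-c^\dagger(R)<2M+\ell+w(Q).$$
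By Lemma 2(1), every justified mechanism pays the seller more than $2M$ at $(c^\dagger,5M)$.

At this profile the buyer could report $3M/2$ and obtain the same option. By IR and DSIC, it pays at most $3M/2$. The budget thus exceeds $M/2$, which is case 2.

*Suppose that $\alpha$ and $\beta$ are not connected.* Take $\mathcal K$ from Lemma 5. When the efficient option is $X$, let the buyer pay the seller
$$\pi(X)=\begin{cases}0&\text{if }X=\varnothing,\\ 3M/2&\text{if }X=R,\\ 3M+2\ell+2&\text{if }X\in\mathcal K,\\ 4M+\ell+1&\text{otherwise.}\end{cases}$$
This mechanism has SE and SBB, so it remains to check DSIC and IR.

If $R$ is cheap, the buyer's report has no effect and the price is at most its value. If $R$ is expensive, the buyer chooses between no trade and a price strictly between its two possible values. So DSIC and IR hold for the buyer.

Against the low buyer, the seller chooses between no trade and supplying $R$ for $3M/2$, and truthful reporting makes the better choice. Against the high buyer, we show that the cheapest path $Y$ maximizes the profit $\pi(X)-c(X)$ over all paths and has non-negative profit.

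- If $Y=R$, its profit exceeds $3M/2-1=M+\ell+2$. Paths in $\mathcal K$ cost at least $2M+\ell$, and the remaining paths cost at least $3M$. So every other profit is at most $M+\ell+2$.
- If $Y\notin\mathcal K\cup\{R\}$, it has the highest price and the lowest cost, and $c(Y)\le c(O)<\pi(Y)$.
- If $Y\in\mathcal K$, then $R$ is expensive and unprofitable. The two remaining prices differ by $M-\ell-1$, so it suffices to show
$$c(Y)<3M+\ell+1,\qquad c(X)\ge c(Y)+M-\ell-1\quad\text{for all paths } X\notin\mathcal K\cup\{R\}. \tag{4}$$

To prove (4), suppose first that $s\to q$ is discounted and $q\to t$ is open. Then $Y=Q$ costs less than $2M+\ell+1$, and all other paths cost at least $3M$. Otherwise, either there is no discount or $Q$ costs more than $5M$. Removing any discount then changes neither $Y$ nor a cost in (4), and Lemma 5 gives $c(Y)<3M+\ell+1$ and $c(X)\ge4M$. This proves (4) and establishes case 1. ∎

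## 7 Auctions with additive and unit-demand bidders

The edges of a path are complements, but hardness does not require complementarity. It also arises with additive and unit-demand bidders, whose valuations are gross substitutes. Here minimizing the budget means maximizing the revenue, and the gap concerns the utility left to the bidders.

**Theorem 5.** *Fix a rational $\delta\in(0,1)$. Consider item auctions with unit-demand bidders of known values and one additive bidder with at most three possible values per item. Given such an auction and a profile at which VCG-budget leaves the additive bidder utility $1$, it is PSPACE-hard to distinguish the following cases at that profile.*

1. *Every justified mechanism leaves the additive bidder utility at least $1-\delta$.*
2. *For every SE option rule, $\mathcal M^*$ leaves all bidders utility $0$ and so collects the entire welfare.*

The reduction passes through the following puzzle.

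**Definition 5 (One-hole puzzle).** A *puzzle* has a finite set of *labels*, partitioned into *cells*, and a set of *arcs*, which are ordered pairs of labels from different cells. A *position* contains exactly one label from every cell except one, the *empty* cell. A *move* along an arc $(\xi,\xi')$ replaces $\xi$ by $\xi'$. It is allowed when $\xi$ is in the position and the cell of $\xi'$ is empty.

**Lemma 6.** *Given a puzzle, a position $Z$, a label $f\in Z$, and another label $g$ in the cell of $f$, it is PSPACE-hard to decide whether $Z-f+g$ is reachable from $Z$.*

The proof is in Appendix A.

*Proof of Theorem 5.* Take an instance from Lemma 6.

*Items and values.* For each label, create a *rest item* with that label. For each arc $(\xi,\xi')$, create an *exit item* with label $\xi$ and an *entry item* with label $\xi'$. An item belongs to the cell of its label. Number the items $1,\dots,m$, with entry items first, rest items next, and exit items last. Put $\varepsilon=\delta2^{-m}$. The additive bidder has the following possible values.

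- *Low.* The items receive the distinct values $2,4,\dots,2m$. The largest of these go to the rest items of $Z$.
- *Middle.* Each arc receives its own even integer $\mu>2m$. Its exit item has value $\mu$, and its entry item has value $\mu+\varepsilon$. In addition, the rest item of $g$ has a middle value, equal to $1$ plus the low value of the rest item of $f$.
- *High.* Each label receives its own even integer $\lambda$, larger than all low and middle values. Item number $e$ with this label has value $\lambda+\varepsilon e/m$.

Distinct items never have equal values. The values also have the following property.

> (∗) If a value of item $e'$ exceeds a value of another item $e$ by less than $1$, then either $e$ and $e'$ have the same label, or $e$ is the exit item and $e'$ the entry item of one arc.

*The other bidders.* Let $U$ exceed the sum of all high values. For a cell with $k$ items, add $k-1$ unit-demand bidders who value its items at $U$ and all other items at $0$. Add one more unit-demand bidder who values every item at $U$.

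Call a bundle *basic* if it has exactly one item from every cell but one, and none from that cell. The labels of a basic bundle form a position. The complement of any basic bundle can give value $U$ to all unit-demand bidders, so every efficient option does so.

This leaves the additive bidder at most one item per cell, and fewer items than there are cells. Since its values are positive, it receives the most valuable basic bundle. That bundle is unique: take the best item of each cell and discard the worst of these. Consequently, under any SE rule, if types $x$ and $y$ receive bundles $X$ and $Y$, then
$$r(\phi(x);y)=y(Y)-y(X).$$

The worst type $x_0$ has all values low and receives the rest items of $Z$. Let $y^\circ$ differ from $x_0$ only in that the rest item of $g$ has its middle value. Then $y^\circ$ receives the rest items of $Z-f+g$, and its VCG-budget utility is $1$.

*Suppose that $Z-f+g$ is reachable.* A move along $(\xi,\xi')$ corresponds to three exchanges between basic bundles: the rest item of $\xi$ is replaced by the arc's exit item, then by its entry item, and then by the rest item of $\xi'$. After removing repetitions, we obtain fewer than $2^m$ such exchanges leading from the bundle of $x_0$ to the bundle of $y^\circ$.

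For an exchange from $X$ to $Y=X-e+e'$, define a type as follows. The items of $X\cap Y$ are high. The items $e$ and $e'$ are both high if they share a label, and both middle otherwise. All remaining items are low. The value of $e'$ exceeds that of $e$ by a positive amount of at most $\varepsilon$. This type therefore receives $Y$, and $X$ has regret at most $\varepsilon$.

Appending $y^\circ$ to these types adds no regret. Lemma 2(1) gives $\sigma(y^\circ)\le2^m\varepsilon=\delta$ for every justified mechanism, which is case 1.

*Suppose that $Z-f+g$ is not reachable.* Call a basic bundle *reachable* if its position is reachable from $Z$. Let a type $y$ receive $Y$, and let $X$ be a reachable bundle with $y(Y)-y(X)<1$. We claim that $Y$ is reachable.

The basic bundles are the bases of a truncated partition matroid. If $X\ne Y$, the symmetric exchange property [4] gives $e\in X\setminus Y$ and $e'\in Y\setminus X$ such that both $X-e+e'$ and $Y-e'+e$ are basic. Since $Y$ is optimal, $y(e')>y(e)$. Repeating this step transforms $X$ into $Y$ by exchanges whose gains are positive and sum to less than $1$. By (∗), each exchange either preserves the position or replaces a label along an arc. In the latter case the new bundle is basic, so the cell entered was empty and the move is allowed. This proves the claim.

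Now let $\mathcal K$ be the set of options that give the additive bidder an unreachable basic bundle. By the claim, Lemma 2(2) applies with $\gamma=1$. Hence $\sigma^*(y^\circ)\ge1$, and the additive bidder has utility $0$ under $\mathcal M^*$. Each other bidder has a single type, so its utility is $0$ under $\mathcal M^b$ and therefore under $\mathcal M^*$. This is case 2. ∎

## 8 Conclusion

On product domains, the best VCG budget of a path auction takes polynomial time to compute, while the minimum budget is PSPACE-complete. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time justified mechanism always recovers a fixed fraction of the difference. Under ETH, the dependence on the number of types in [13] cannot be made subpolynomial. PSPACE-hardness also holds for budget balance in bilateral trade and for optimal payments in auctions with additive and unit-demand bidders.

These are worst-case results, and they need an agent with many private parameters. If each agent has only logarithmically many uncertain parameters, each with boundedly many values, the algorithm of [13] runs in polynomial time. Theorem 5 uses exponentially small differences between values, and it does not exclude a good multiplicative approximation of the total revenue. We leave open whether such an approximation exists, and whether Theorem 5 holds with two values per item.

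## A Proofs

*Proof of Lemma 1.* The truthful utility of type $y$ is $u_i^b(y)-\sigma(y)$, so IR is the first inequality in (1). If $y$ reports $x$, its utility is
$$u_i^b(x)-\sigma(x)+S(\phi(x);y)-W(x)=u_i^b(y)-\sigma(x)-r(\phi(x);y).$$
Comparing the two utilities gives the second inequality. ∎

*Proof of Lemma 2.* For the chain, sum the inequalities (1) along the sequence and use $\sigma(x_0)\le u_i^b(x_0)=0$.

For the cut, set $\sigma(y)=\gamma$ if $\phi(y)\in\mathcal K$, and $\sigma(y)=0$ otherwise. The second inequality in (1) follows from the hypothesis and $r\ge0$. The first is clear if $\phi(y)\notin\mathcal K$. If $\phi(y)\in\mathcal K$, then since $x_0$ is the worst type,
$$u_i^b(y)=W(y)-S(\phi(x_0);x_0)\ge W(y)-S(\phi(x_0);y)=r(\phi(x_0);y)\ge\gamma .$$
Use this saving for agent $i$ at $v_{-i}$, and the payments of $\mathcal M^b$ everywhere else. The resulting mechanism is justified, so $\sigma^*\ge\sigma$ by Theorem 1. ∎

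*Proof of Theorem 3.* Fix $i$ and $v_{-i}$. We have
$$\sigma^*(y)=\min\Bigl\{u_i^b(x_1)+\sum_{j=2}^L r(\phi(x_{j-1});x_j)\ :\ L\ge1,\ x_1,\dots,x_L\in\mathcal V_i,\ x_L=y\Bigr\},$$
because the right-hand side satisfies (1) and bounds every solution of (1) from above. All terms are non-negative, so $L\le|\mathcal V_i|$ suffices.

Each term is computable in polynomial time and is a multiple of $1/D$, where $D$ is the product of the denominators in the input. A nondeterministic machine can test whether $\sigma^*(y)$ is at most a given number by guessing the sequence. It stores only two consecutive types, a counter, and the running sum, all of polynomial length. Since $\mathrm{NPSPACE}=\mathrm{PSPACE}$ [23], binary search finds $\sigma^*(y)$ in polynomial space. This gives $\tau_i^*=\tau_i^b-\sigma^*$. Hardness follows from Theorem 2. ∎

*Proof of Lemma 6.* Consider a deterministic Turing machine on tape squares $1,\dots,n$, with $n$ given in unary, whose head moves at every step. It starts in state $q_0$ on square $1$ of a blank tape. It is PSPACE-hard to decide whether it reaches a given state $q_1\ne q_0$ on square $1$ of a blank tape. Indeed, any polynomial-space machine can be made to write its own input first and to erase the tape before accepting.

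A *rule* is a tuple $\rho=(j,q,a,b)$ such that the machine, in state $q$ and reading $a$ on square $j$, writes some $a'$, enters some state $q'$, and moves to a neighboring square $j'\in\{1,\dots,n\}$. The symbol $b$ is arbitrary and serves as a guess of the content of square $j'$. The puzzle has the following cells:

- a tape cell for each $j$, with labels $(j,a)$ and *head labels* $(j,q,a)$ for all states $q$ and symbols $a$;
- a rule cell for each $\rho$, with labels $\mathrm{idle}_\rho$ and $\mathrm{busy}_\rho$;
- one hub cell, with labels $\mathrm{one}_\rho$ and $\mathrm{two}_\rho$ for all $\rho$.

Each rule contributes six arcs:
$$\mathrm{idle}_\rho\to\mathrm{one}_\rho,\qquad (j,q,a)\to\mathrm{busy}_\rho,\qquad \mathrm{one}_\rho\to(j,a'), \tag{5}$$
$$\mathrm{busy}_\rho\to\mathrm{two}_\rho,\qquad (j',b)\to\mathrm{idle}_\rho,\qquad \mathrm{two}_\rho\to(j',q',b). \tag{6}$$
A machine configuration is encoded by the position in which the hub is empty, all rules are idle, and the tape cells record the tape, with a head label on the scanned square only.

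Arcs lead only from rule cells to the hub, from tape cells to rule cells, and from the hub to tape cells. Starting from an empty hub, play therefore proceeds in rounds of three moves. The first move empties the cell of some rule $\rho$, and the second refills it from tape cell $j$ or $j'$. The third must move the hub label into that tape cell. Since $j\ne j'$, every completed round consists of the three moves (5) or the three moves (6) for a single rule.

From an encoded configuration, all rules are idle, so only a round (5) is possible, and its rule must match the head label. Afterwards there is no head label and only $\rho$ is busy. The next round must therefore be (6) for the same $\rho$. It can be completed exactly when $b$ is the symbol on square $j'$, and it then produces the encoding of the next configuration.

A rule with the correct $b$ exists whenever the machine takes a step. Hence the reachable encodings are exactly those of the machine's run. Take $Z$ to be the encoding of the initial configuration, $f=(1,q_0,\text{blank})$, and $g=(1,q_1,\text{blank})$. ∎
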